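# Learning in Inventory Competition with Features: Which Models Reach Equilibrium?

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study repeated inventory competition in which each firm sees private features before ordering and salvages its leftovers. Ignoring its rivals, it refits a stocking rule to its own total demand history by empirical risk minimization. Without features, this is the sample quantile algorithm of Zeinalzadeh, Alptekinoğlu, and Arslan, which reaches equilibrium. We determine which classes of rules retain that property. We assume bounded demand with a positive conditional density, and classes that have a free intercept and meet the usual conditions for single-firm consistency. Each class has a geometric invariant $\chi\in[1,\infty]$, its gain. Two firms using the class converge almost surely to the unique Bayes–Nash equilibrium if their substitution rate is below $1/\chi$. If the rate exceeds $2/(1+\chi)$, there are markets in which they stay away from it with probability arbitrarily close to one. Consequently, a class works in all markets and at all rates below one if and only if, up to closure, it is a lattice on every finite set of features. In contrast, every scale-invariant class of finite pseudo-dimension that separates infinitely many feature values fails, at every positive rate, in some market whose equilibrium rule it contains. This covers linear regression, trees of bounded size, and ReLU networks of fixed architecture on continuous features.**

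## I. INTRODUCTION

When customers who find an empty shelf try another store, stocking decisions form a game [2], [3]. Zeinalzadeh, Alptekinoğlu, and Arslan [1] showed that two firms can reach its equilibrium without knowing that a game is being played. It is enough that each stocks a sample quantile of its own past total demand, as a monopolist would.

The sample quantile is the simplest case of a now standard method. A firm chooses a class of rules that map features, such as forecasts or weather, to stock levels. It then uses the rule that would have earned the most on its past data [4]. We call the class the firm's *model*. It is natural to hope that [1] reflects a general principle: a model that works for a firm in isolation also leads competing firms to equilibrium.

We show that this principle is false, and we characterize the models for which it holds. Under the assumptions of Sections II and IV, the results are as follows.

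1. The *gain* of a model determines, within a factor of two, the substitution rate up to which two firms using it learn the equilibrium in every market. The model need not be convex, smooth, or finite-dimensional.
2. The models that tolerate every rate below one are exactly the lattice models, such as lookup tables, monotone rules, and Lipschitz rules. They work for any number of firms.
3. A scale-invariant model of finite pseudo-dimension that separates infinitely many feature values tolerates no positive rate. For these models, the classical condition that guarantees distribution-free learning in isolation rules it out under competition.

The failures occur with probability as close to one as desired, from any initial rules, and although the model contains the equilibrium rule. They can leave both firms permanently poorer than in equilibrium, or both permanently richer.

Work since [1] has treated learning from sales [5], gradient learning in strongly monotone games [6], learning under tâtonnement stability [7], and monotonicity of newsvendor games with private costs [8]. In performative prediction, retraining converges when feedback is weak relative to the curvature of the loss [9], [10], and aggressive gradient updates can be chaotic [11]. These results place conditions on the game, the loss, or the step size. To our knowledge, the models for which convergence is distribution-free have not been characterized.

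The closest antecedent of our mechanism is in approximate dynamic programming. There, averaging approximators preserve a sup-norm contraction, while least squares can destroy it even with a correct model [12], [13]. Our convergence proof combines the successive bounding idea of [1] with an exchange argument that, for lattices, goes back to Topkis [14].

The following notation is used.

| Symbol | Meaning |
|---|---|
| $x^+$ | $\max\{0,x\}$ |
| $[x]_r$ | $\max\{-r,\min\{x,r\}\}$, applied pointwise to functions |
| $\langle f,g\rangle$ | the set of functions lying pointwise between $f$ and $g$ |
| $I\{\cdot\}$ | indicator function |
| $\rho(\cdot)$ | spectral radius |

## II. MODELS

### A. A Single-Period Model with Features

There are $n$ firms. Firm $i$ privately observes a feature $s_i$, with law $\mu_i$ on a standard Borel space $S_i$, and then stocks $y_i\ge0$. First-choice demands $d=(d_1,\dots,d_n)$ are realized. A fraction $\alpha_{ij}\ge 0$ of the demand that firm $j$ cannot serve moves to firm $i$, whose total demand is

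$$\bar d_i=d_i+\sum_{j\ne i}\alpha_{ij}(d_j-y_j)^+ . \tag{1}$$

Let $A=(\alpha_{ij})$, with zero diagonal. A *market* is a joint law of $s=(s_1,\dots,s_n)$ and $d$.

Firm $i$ has price $p_i$, unit cost $c_i$, and salvage value $v_i$. Its critical fractile is $\gamma_i=(p_i-c_i)/(p_i-v_i)$. Its profit is

$$(p_i-v_i)\big(\min\{y_i,\bar d_i\}-(1-\gamma_i)y_i\big)=(p_i-c_i)\bar d_i-(p_i-v_i)\,\ell_i(y_i-\bar d_i), \tag{2}$$

where $\ell_i(x)=(1-\gamma_i)x^++\gamma_i(-x)^+$.

A *rule* is a measurable function $h_i:S_i\to\mathbb R$, which prescribes $y_i=h_i(s_i)^+$. We write $J_i(h_1,\dots,h_n)$ for the expected profit of firm $i$.

### B. An Infinite-Horizon Model

The game is repeated in periods $t=1,2,\dots$. Unlike in [1], leftovers are salvaged and not carried over, so the periods are linked only through what the firms learn.

*Assumption 1:*

1. $v_i<c_i<p_i$ for all $i$, and $\sum_i\alpha_{ij}<1$ for all $j$.
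2. For some $D<\infty$, the conditional law of $d$ given $s$ has a density that is positive on $(0,D)^n$ and zero elsewhere.
3. The feature and demand vectors are iid across periods.

All total demands lie in $[0,B]$, where $B:=nD$.

## III. EQUILIBRIUM STRATEGIES IN INVENTORY COMPETITION

The usual contraction argument (see [3]) is unaffected by features.

*Proposition 1:* Under Assumption 1, the single-period game has a Bayes–Nash equilibrium $h^*$ with values in $[0,B]$, and its stock levels are unique up to null sets. It is characterized by

$$P[\bar d_i^*\le h_i^*(s_i)\mid s_i]=\gamma_i\quad\text{for all } i, \tag{3}$$

where $\bar d_i^*$ is the total demand under $h^*$.

*Proof:* Fix $s$ and the rivals' stocks. Then $\bar d_i$ is continuous in $d$, strictly increasing in $d_i$, and zero at $d=0$. Its conditional law therefore has no atoms, and its support is an interval starting at zero. Both properties survive averaging over the rivals' features. By (2), the best response is the unique conditional $\gamma_i$-quantile of $\bar d_i$ given $s_i$.

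If each rule $h_j$ moves by at most $R_j$, then $\bar d_i$ and this quantile move by at most $(AR)_i$. Hence the best response map is a contraction in the norm $\sum_i\|h_i\|_{L^\infty(\mu_i)}$. □

Using $h^*$ in every period is an equilibrium of the infinite-horizon discounted game. Exact best response iterations converge to it, so the failures below are caused by the fitting of models to data.

## IV. LEARNING IN INVENTORY COMPETITION WITH FEATURES

### A. The Learning Algorithm

A *model* is a nonempty set $\mathcal H$ of rules with a free intercept: if $h\in\mathcal H$, then $h+x\in\mathcal H$ for every constant $x$.

After period $t$, firm $i$ holds the records $(s_{i,k},\bar d_{i,k})$, $k\le t$. It chooses $h_{i,t+1}$ from a model $\mathcal H_{i,t}$ so that

$$\sum_{k=1}^t\ell_i\big(h_{i,t+1}(s_{i,k})-\bar d_{i,k}\big)\le\inf_{h\in\mathcal H_{i,t}}\sum_{k=1}^t\ell_i\big(h(s_{i,k})-\bar d_{i,k}\big)+\kappa_t . \tag{4}$$

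The models are deterministic, and $\kappa_t=o(\sqrt t)$ is a fixed positive nondecreasing tolerance. Our results hold for all initial rules and all nonanticipating selections in (4). Selections and suprema over models are assumed measurable. When the model consists of the constants, the sample quantile satisfies (4).

The firms *learn the equilibrium* if, for every $i$,

$$\operatorname{err}_{i,t}:=\int\min\{1,|h_{i,t}-h_i^*|\}\,d\mu_i\to0 .$$

*Assumption 2:* For every $i$:

1. There are deterministic rules $h^\circ_{i,t}\in\mathcal H_{i,t}$, bounded in $L^\infty(\mu_i)$ uniformly in $t$, that converge to $h_i^*$ in $L^1(\mu_i)$.
2. For all $M,\varepsilon>0$, we have $\log E[N_t]=o(t)$. Here $N_t$ is the $\varepsilon$-covering number of $\{[h]_M:h\in\mathcal H_{i,t}\}$ in the distance $\frac1t\sum_{k\le t}|f(s_{i,k})-g(s_{i,k})|$.

Part 1 holds if the model contains $h_i^*$. Part 2 holds for a fixed model of finite pseudo-dimension [15, Ch. 9], for tables with $o(t)$ cells, and whenever $\mu_i$ has finite support. The *pseudo-dimension* of $\mathcal H$ is the VC dimension of the sets $\{(s,u):h(s)>u\}$, $h\in\mathcal H$.

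Assumption 2 suffices in isolation. If the rivals use their equilibrium rules, then $\operatorname{err}_{i,t}\to0$ with probability one. This is the case $r=0$ of Claim 1 in Appendix A.

### B. The Gain of a Model

For a finite set $K$ of feature values, let $V_K\subset\mathbb R^K$ be the closure of the restriction of $\mathcal H$ to $K$.

*Definition 1:* The *gain* $\chi(\mathcal H)\in[1,\infty]$ is the infimum of all $C\ge1$ with the following property. For every finite $K$, all $h,g\in V_K$, and every $r\geq0$, there is an $f$ with

$$f\in V_K\cap\big\langle h+[g-h]_r,\ g\big\rangle\qquad\text{and}\qquad\|f-h\|_\infty\le Cr . \tag{5}$$

A finite infimum is attained, by compactness. In words, we pull $g$ toward the band of radius $r$ around $h$, without overshooting at any feature and without leaving the model. The gain measures how far outside the band we may be forced to stop.

We can now state the main results. Their proofs are in Appendices A–C.

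*Theorem 1:* Let Assumptions 1 and 2 hold, and let $\chi(\mathcal H_{i,t})\le\chi_i<\infty$ for all $i$ and $t$. If

$$\rho\big(\operatorname{diag}(\chi_1,\dots,\chi_n)\,A\big)<1,$$

then the firms learn the equilibrium with probability one.

*Theorem 2:* Let two firms, with any parameters $v_i<c_i<p_i$, use the same fixed model $\mathcal H$. Let $\alpha_{12}=\alpha_{21}=\alpha$, where

$$\frac{2}{1+\chi(\mathcal H)}<\alpha<1 .$$

There is a $\theta>0$ such that, for every $\varepsilon>0$, some market has the following properties.

1. It satisfies Assumption 1, it has finitely many feature values, and $\mathcal H$ contains both equilibrium rules. In particular, Assumption 2 holds.
2. With probability at least $1-\varepsilon$, for both firms and all large $t$,

$$\operatorname{err}_{i,t}\ge\theta\qquad\text{and}\qquad J_i(h_{1,t},h_{2,t})\le J_i(h^*)-\theta . \tag{6}$$

The same statement holds with the last inequality replaced by $J_i(h_{1,t},h_{2,t})\ge J_i(h^*)+\theta$.

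Call $\mathcal H$ a *lattice model* if every $V_K$ is closed under pointwise maxima and minima. Call it *scale-invariant* if $\lambda\mathcal H\subset\mathcal H$ for all $\lambda>0$. It *separates* a set of feature values if any two of them receive different values under some rule in $\mathcal H$.

*Theorem 3:* Let $\mathcal H$ be a model on $S$.

1. $\chi(\mathcal H)=1$ if and only if $\mathcal H$ is a lattice model. This holds if and only if, for every finite $K$,
$$V_K=\{f:\ f(s)-f(s')\le m(s,s')\text{ for all }s,s'\in K\}, \tag{7}$$
where $m(s,s'):=\sup_{h\in\mathcal H}(h(s)-h(s'))$.
2. If $\mathcal H$ is scale-invariant, has finite pseudo-dimension, and separates an infinite set, then $\chi(\mathcal H)=\infty$.
3. Let $S$ be finite and $\mathcal H$ a linear space. Call $G\subset S$ an *interpolation set* if the restriction map $\mathcal H\to\mathbb R^G$ is bijective. Then
$$\chi(\mathcal H)=\max\{\|g\|_\infty:\ g\in\mathcal H,\ |g|\le1\text{ on some interpolation set}\}.$$

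Define the *critical rate* $\alpha_c(\mathcal H)$ as the largest $\bar\alpha\in[0,1]$ with the following property. At every common substitution rate below $\bar\alpha$, two firms using $\mathcal H$ learn the equilibrium with probability one in all markets satisfying Assumptions 1 and 2. The three theorems give the classification.

*Corollary 1:* For every model,

$$\frac1{\chi(\mathcal H)}\le\alpha_c(\mathcal H)\le\frac2{1+\chi(\mathcal H)} . \tag{8}$$

In particular, $\alpha_c=1$ exactly for lattice models, and $\alpha_c=0$ exactly for models of infinite gain.

Part 2 of Theorem 3 applies to the following models on $[0,1]^k$ (see [16] for pseudo-dimension bounds):

- affine rules, and polynomials of any fixed positive degree;
- regression trees with axis-parallel splits and at most a fixed number, at least two, of leaves;
- ReLU networks of fixed architecture with an affine output layer.

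Each of them has $\alpha_c=0$.

The lower bound in (8) is exact for a natural family. Suppose that $\mathcal H=-\mathcal H$, and that a separate rule from $\mathcal H$ is fitted on each of two strata, such as weekdays and weekends. The resulting model has critical rate exactly $1/\chi(\mathcal H)$; see the remark after Claim 2.

There is also a method that needs no assumption on the form of $h^*$.

*Corollary 2:* Let $S_i=[0,1]^{k_i}$. Let $\mathcal H_{i,t}$ consist of the rules that are constant on the cells of a dyadic grid with $o(t)$ cells and mesh tending to zero. Then any number of firms learn the equilibrium with probability one whenever Assumption 1 holds.

*Proof:* These are lattice models, and $\rho(A)<1$. The cell averages of $h_i^*$ converge to $h_i^*$ in $L^1(\mu_i)$ by martingale convergence. Thus Assumption 2 holds and Theorem 1 applies. □

### C. An Illustrative Example

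Suppose that each firm receives a forecast in $\{0,1,\dots,k-1\}$, where $k\geq2$, and fits a straight line. By part 3 of Theorem 3, the gain is $2k-3$, attained by the line with values $-1,1,3,\dots$. Hence

$$\frac1{2k-3}\le\alpha_c\le\frac1{k-1}.$$

A binary forecast is always safe, but the critical rate tends to zero as the forecast is refined.

Take $k=3$ and $\alpha=0.7$, the rate used in the example of [1]. Suppose that the rival's line differs from equilibrium by $(-2,1,4)$. Consider a market with two properties:

- A firm's fit is determined mainly by its records at forecasts $0$ and $1$.
- In the records that determine these two quantiles, the rival is out of stock and has forecasts $2$ and $0$, respectively.

The rival's errors shift these records by $-0.7\cdot4=-2.8$ and $0.7\cdot2=1.4$. The line through the shifts is $(-2.8,1.4,5.6)$, which is $1.4$ times the rival's error. Substitution shrinks the error, but extrapolation more than restores it. Appendix B turns this calculation into a proof for an arbitrary model.

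## V. CONCLUSIONS

The convergence found in [1] depends on a property of the constant rules: they form a lattice. In the setting studied here, this property is necessary and sufficient for firms that ignore each other to reach equilibrium in all markets and at all substitution rates below one. Small capacity and a correct equilibrium specification cannot replace it.

Theorem 2 is a worst-case result. Its markets depend on the model and on $\varepsilon$, they correlate the two firms' data, and they make a firm's profit nearly flat over a range of its own stock levels. We make no claim about how common such markets are. The exact location of $\alpha_c$ within (8) for general models remains open, as does the case of carried-over inventory.

## APPENDIX A: PROOF OF THEOREM 1

We use Pollard's inequality [15, Thm. 9.1]. For a class of functions with values in $[0,b]$ and $t$ iid observations, the probability that some sample mean differs from its expectation by more than $\varepsilon$ is at most

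$$8\,E[N(\varepsilon/8)]\,e^{-t\varepsilon^2/(128b^2)},$$

where $N$ is the empirical $L^1$ covering number. By Assumption 2 and the Borel–Cantelli lemma, a uniform strong law therefore holds over $h\in\mathcal H_{i,t}$ for uniformly bounded functions that are uniformly Lipschitz in $[h(s_i)]_M$, for any fixed $M$.

Fix a firm and drop its index. Let $\bar d^*_k$ be the total demand it would have received in period $k$ under $h^*$.

*Claim 1:* Let $r\ge0$, and suppose that $\frac1t\sum_{k\le t}(|\bar d_k-\bar d_k^*|-r)^+\to0$ almost surely. Then, almost surely,

$$\int\min\big\{1,(|h_{t+1}-h^*|-\chi r)^+\big\}\,d\mu\to0 . \tag{9}$$

For $r=0$, no bound on the gain is needed, and $\chi r$ is read as zero.

*Proof:* Put $\zeta_k=\bar d_k^*-h^*(s_k)\in[-B,B]$, and define

$$\psi(x,\zeta)=\ell(x-\zeta)-\ell(-\zeta),\qquad\Psi(x,s)=E[\psi(x,\zeta_1)\mid s_1=s].$$

For almost every $s$, the function $\Psi(\cdot,s)$ is convex, 1-Lipschitz, and zero at $0$. It is positive elsewhere, because the quantile in (3) is unique.

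Write $\bar d_k=h_t^\circ(s_k)+\zeta_k+\Delta_{k,t}$. Hoeffding's inequality and the Borel–Cantelli lemma give $\frac1t\sum_{k\le t}|h_t^\circ-h^*|(s_k)\to0$. Hence, almost surely,

$$\frac1t\sum_{k\le t}(|\Delta_{k,t}|-r)^+\to0 . \tag{10}$$

Apply (5) with $K=\{s_1,\dots,s_t\}$, $h=h_t^\circ$, and $g=h_{t+1}$ to obtain $f$. For $r=0$, take $f=h_t^\circ$. Set $e=h_{t+1}-h_t^\circ$ and $e'=f-h_t^\circ$. With $M=B+\chi r+1$, define

$$X(u)=\big[u-[u]_r\big]_M,\qquad Y(u)=\big[u-[u]_{\chi r}\big]_1 .$$

At every point of $K$, for $|\Delta|\le r$ and $|\zeta|\le B$,

$$\ell(e-\zeta-\Delta)-\ell(e'-\zeta-\Delta)\ge\psi(X(e),\zeta)-\psi(X(e'),\zeta). \tag{11}$$

Indeed, if $|e|\le r$, then $e'=e$ and both sides vanish. If $e>r$, then $r\le e'\le\min\{e,\chi r\}$. By convexity, the left side is at least $\ell(e-r-\zeta)-\ell(e'-r-\zeta)$. Here $e'-r=X(e')$, and replacing $e-r$ by $X(e)$ cannot increase the first term because $M\ge\zeta$. The case $e<-r$ is symmetric.

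For arbitrary $\Delta$, inequality (11) holds after subtracting $2(|\Delta|-r)^+$ from its right side. Apply it to each record and sum. The left sides sum to at most $\kappa_t$, by (4) and because $f\in V_K$.

On the right, the uniform strong law lets us replace $\psi(\cdot,\zeta_k)$ by $\Psi(\cdot,s_k)$ at a cost of $o(t)$. This also applies to $f$, since the difference of the two sums is continuous in the values of a rule on $K$. Using (10), we obtain

$$\limsup_t\frac1t\sum_{k\le t}\Big(\Psi\big(X(e(s_k)),s_k\big)-\Psi\big(X(e'(s_k)),s_k\big)\Big)\le0 . \tag{12}$$

Now $X(e')$ lies between $0$ and $X(e)$, and $|X(e')|\le\chi r-r$. So $Y(e)$ lies between $0$ and $X(e)-X(e')$. A convex function vanishing at zero is superadditive on each half-line, and therefore

$$\Psi(X(e),s)-\Psi(X(e'),s)\ge\Psi(X(e)-X(e'),s)\ge\Psi(Y(e),s)\ge0 .$$

By (12) and a second use of the uniform strong law, $\int\Psi(Y(e(s)),s)\,d\mu(s)\to0$.

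For each $\varepsilon>0$, the weight $\min\{\Psi(\varepsilon,s),\Psi(-\varepsilon,s)\}$ is positive almost everywhere and does not depend on $t$. It follows that $\mu\{|Y(e)|\ge\varepsilon\}\to0$. Since $h_t^\circ\to h^*$ in $L^1(\mu)$, this proves (9). □

Call $R\in\mathbb R^n_+$ a *bound* if, almost surely and for every $j$,

$$\int\big(|\min\{h_{j,t}^+,B\}-h_j^*|-R_j\big)^+d\mu_j\to0 .$$

The vector $(B,\dots,B)$ is a bound. Given any bound $R$, let

$$W_{j,k}=\big(|\min\{y_{j,k},B\}-h_j^*(s_{j,k})|-R_j\big)^+ .$$

These variables are bounded, and their conditional means given the past tend to zero. The martingale strong law gives $\frac1t\sum_{k\le t}W_{j,k}\to0$. By (1),

$$\big(|\bar d_{i,k}-\bar d^*_{i,k}|-(AR)_i\big)^+\le\sum_j\alpha_{ij}W_{j,k}.$$

Thus Claim 1 applies to firm $i$ with $r=(AR)_i$. Projection onto $[0,B]$ does not increase the distance to $h_i^*$, so $\operatorname{diag}(\chi_1,\dots,\chi_n)AR$ is also a bound.

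The iterated bounds tend to zero by the spectral radius condition. Hence (9) holds almost surely along a sequence of values of $r$ tending to zero, and $\operatorname{err}_{i,t}\to0$. □

## APPENDIX B: PROOF OF THEOREM 2

We first find two rules $h$ and $g$ at which the model amplifies errors. We then build a market with equilibrium $(h,h)$. In that market, sampling noise brings both firms close to $g$, and substitution keeps them there.

### A. The Two Rules

*Claim 2:* There are a finite set $K$, a rule $h\in\mathcal H$, a vector $g\in V_K$, a number $\beta\in(0,\alpha)$, and a map $\tau:K\to K$ with the following properties. Put

$$e=g-h,\qquad\sigma=\operatorname{sign}e,\qquad a=|e|,\qquad b(s)=\min\{a(s),\beta a(\tau s)\}.$$

Then $e(s)e(\tau s)<0$ for all $s\in K$, and $g$ is the only $f\in V_K$ with $b\le\sigma(f-h)\le a$ pointwise.

*Proof:* Let $C=2/\alpha-1$, so that $1<C<\chi(\mathcal H)$. Then (5) fails for some $K$, some $h_0,g\in V_K$, and some $r>0$. Let $\tilde g=h_0+[g-h_0]_r$.

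Replace $g$ by a point of $V_K\cap\langle\tilde g,g\rangle$ nearest to $\tilde g$ in $\|\cdot\|_1$. This leaves $\tilde g$ unchanged, and now

$$V_K\cap\langle\tilde g,g\rangle=\{g\},\qquad\|g-h_0\|_\infty>Cr . \tag{13}$$

In particular $\tilde g\notin V_K$, so $\tilde g-h_0$ is not constant.

Let $x_0,x_1$ be the minimum and maximum of $g-h_0$, and let $z_0,z_1$ be those of $\tilde g-h_0$. Then $x_0\le z_0<z_1\le x_1$ and $z_1-z_0\le2r$. Also $(x_1-z_1)+(z_0-x_0)>(C-1)r$. Therefore

$$\lambda:=\frac{z_1-z_0}{x_1-x_0}<\frac2{C+1}=\alpha . \tag{14}$$

Let $q=(z_1+\lambda x_0)/(1+\lambda)=(z_0+\lambda x_1)/(1+\lambda)$. Then $z_0<q<z_1$, and

$$z_1-q=\lambda(q-x_0),\qquad q-z_0=\lambda(x_1-q).$$

Fix $\beta\in(\lambda,\alpha)$. Choose $h\in\mathcal H$ close to $h_0+q$ on $K$, adjusting its intercept so that $e=g-h$ has no zero. Let $\tau s$ minimize $e$ when $e(s)>0$, and maximize $e$ when $e(s)<0$.

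If $h$ is close enough to $h_0+q$, then $e$ takes both signs. Moreover, since $\beta>\lambda$,

$$\begin{aligned}h(s)+\beta a(\tau s)&\ge h_0(s)+z_1\ge\tilde g(s)&&\text{when }e(s)>0,\\ h(s)-\beta a(\tau s)&\le h_0(s)+z_0\le\tilde g(s)&&\text{when }e(s)<0.\end{aligned}$$

Thus, at each $s$, the constraint $b\le\sigma(f-h)\le a$ either forces $f(s)=g(s)$ or places $f(s)$ between $\tilde g(s)$ and $g(s)$. Now use (13). □

*Remark:* The rest of this appendix uses the lower bound on $\alpha$ only through Claim 2. Consider the two-stratum model of Section IV-B. Its gain equals $\chi(\mathcal H)$, because (5) can be solved on each stratum separately. If $1/\chi(\mathcal H)<\alpha<1$, obtain (13) for $\mathcal H$ with $C=1/\alpha$, and use $(h_0,-h_0)$ and $(g,-g)$ on the two strata. Then $x_1-x_0>2Cr$, so again $\lambda<\alpha$. Hence this model has critical rate $1/\chi(\mathcal H)$.

### B. The Market

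Fix a probability vector $\pi$ on $K$ with positive entries and $\bar e:=\sum_s\pi(s)e(s)\ne0$. Either sign of $\bar e$ can be arranged.

Adding the same constant to $h$ and $g$ preserves Claim 2. Since $\alpha<1$, we may therefore assume that there are $L_0<L_1$ with

$$L_0+2\le h,g\le L_1-2\ \text{ on }K,\qquad2+\alpha L_1<L_0,\qquad L_1<2L_0 .$$

Let $w,\delta\in(0,1)$ be small, and let $U,U'$ be independent and uniform on $(0,1)$. A law $Q_0$ is made of three kinds of periods. Below, $j$ denotes the rival of $i$.

- *Link period for $(i,s)$*, with probability $w$ for each $i$ and $s\in K$. Here $s_i=s$, $s_j=\tau s$, and
$$d_j=L_1+U',\qquad d_i=h(s)-\sigma(s)\delta U-\alpha\big(d_j-h(\tau s)\big).$$
Firm $j$ is labeled *high*.
- *Wall period for $(i,s)$*, with probability $2w$ for each $i$ and $s\in K$. Here $s_i=s_j=s$, and
$$d_j=\delta U',\qquad d_i=g(s)+\sigma(s)\delta(1+U).$$
Firm $j$ is labeled *low*.
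- *Filler period*, with the remaining probability $1-6w|K|$. The firms independently draw a feature and a label, from laws specified below. Their demands are then independent, uniform on $(0,1)$ for a low firm and on $(L_1,L_1+1)$ for a high firm.

In each case $d$ has a density and lies in $(0,L_1+1)^2$. Whatever the stocks, a low firm has total demand below $L_0$, and a high firm has total demand above $L_1$.

Give a record $(s,\bar d)$ the *position* $\xi=\sigma(s)(\bar d-h(s))$, and give a rule $f$ the coordinates $u=\sigma(f-h)$. Thus $h$ has coordinates $0$ and $g$ has coordinates $a$. Every record of firm $i$ at feature $s$ has one of four types, and its type does not depend on the stocks.

- *Behind:* the firm is low and $\sigma(s)=1$, or high and $\sigma(s)=-1$. Then $\xi<0$.
- *Ahead:* the firm has the opposite label. Then $\xi>a(s)$.
- *Wall:* the period is a wall period for $(i,s)$. Then $a(s)<\xi<a(s)+3\delta$.
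- *Link:* the period is a link period for $(i,s)$. If the rival's rule has coordinates $u_j$ and takes values in $[0,L_1]$ on $K$, then
$$\xi=\alpha\,u_j(\tau s)-\delta U. \tag{15}$$

Put $\gamma_{i,s}=\gamma_i$ if $\sigma(s)=1$, and $\gamma_{i,s}=1-\gamma_i$ otherwise. Choose the filler laws so that, for firm $i$ at feature $s$, the four types have probabilities

$$\text{behind: }\pi(s)\gamma_{i,s}-w,\qquad\text{link: }w,\qquad\text{wall: }2w,\qquad\text{ahead: }\pi(s)(1-\gamma_{i,s})-2w. \tag{16}$$

The rival's link and wall periods supply a total mass of $3w|K|$ to the behind and ahead types. For small $w$, the masses still required are all positive, and they sum to $1-6w|K|$. They define the filler law of firm $i$.

Under $(h,h)$, link records have $\xi<0$. So (16) shows that $(h,h)$ satisfies (3) under $Q_0$.

Define a second law $Q_1$ as follows. The features are independent with law $\pi$. Given the features, divide $(0,L_1+1)^2$ into four regions according to which firms stock out under $(h,h)$. Each region has positive area. Spread mass uniformly within each region so that the two stockouts are independent, with probabilities $1-\gamma_1$ and $1-\gamma_2$.

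Our market is

$$Q=(1-\eta)Q_0+\eta Q_1,\qquad\eta>0 .$$

It satisfies Assumption 1 and (3). By Proposition 1, its unique equilibrium is $(h,h)$. This proves part 1 of the theorem.

### C. Profits Near $g$

Call a rule $f$ *trapped* if $\sum_{s\in K}|f(s)-g(s)|\le\nu$, where

$$0<\nu\le\min\big\{1,\tfrac12(\alpha-\beta)\min_s a(s)\big\}.$$

A trapped rule differs from $h$ by at least $\frac12\min_s a(s)$ at every feature in $K$.

The normalized profit $\min\{y_i,\bar d_i\}-(1-\gamma_i)y_i$ is 1-Lipschitz in each stock level. In a filler period, moving from $(h,h)$ to $(g,g)$ changes it by

$$\big(I\{i\text{ high}\}-(1-\gamma_i)\big)e(s_i)-\alpha\,e(s_j)\,I\{i\text{ low},\,j\text{ high}\}.$$

Filler periods have probability $1-O(w+\eta)$. Within them, up to an error of $O(w)$ in law, the features and labels are independent, the features have law $\pi$, and firm $i$ is low with probability $\gamma_i$. Hence, for trapped $f_1,f_2$,

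$$\frac{J_i(f_1,f_2)-J_i(h,h)}{p_i-v_i}=-\alpha\gamma_i(1-\gamma_j)\,\bar e+O(w+\nu+\eta),$$

uniformly in $\delta$.

Fix $w$, $\nu$, and $\eta_0$ so small that, for $\eta\le\eta_0$, the error is at most half the main term in absolute value. Then trapped rules satisfy (6) if $\bar e>0$, and its variant if $\bar e<0$. The constant $\theta$ does not depend on $\delta$, $\eta$, or $\varepsilon$.

It remains to show that, with probability at least $1-\varepsilon$, both firms' rules are trapped from some time on.

### D. Choice of the Remaining Constants

By Claim 2 and compactness, there is a $\nu'>0$ such that every $f\in V_K$ whose coordinates are within $\ell_1$ distance $\nu'$ of the box $\langle b,a\rangle$ is trapped. Fix

$$0<\omega\le\min\big\{w/16,\ w\nu'/(24\|a\|_1)\big\}.$$

Generate the market by drawing an iid sequence from $Q_0$ and independently replacing each period, with probability $\eta$, by a draw from $Q_1$. Let $M_t$ be the number of replacements up to time $t$. Counting only unreplaced periods up to time $t$, let

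$$Z_{i,s,t}=\gamma_{i,s}\,\#\{\text{records of }i\text{ at }s\}-\#\{\text{behind or link records of }i\text{ at }s\}.$$

By (16), its increments have mean zero. The laws of all these counts do not depend on $\delta$.

By Hoeffding's inequality, there is a $T_0$ such that, for every $\eta\le\omega/2$, the following event has probability at least $1-\varepsilon/3$.

**(E1)** For all $t\ge T_0$ and all $i,s$, we have $|Z_{i,s,t}|\le\omega t$ and $M_t\le\omega t$. The numbers of link and wall records for $(i,s)$ are within $\omega t$ of $wt$ and $2wt$, respectively.

Enlarge $T_0$ so that, for all $T\ge T_0$,

$$\kappa_{2T}\le\nu\sqrt T/2,\qquad\kappa_T\le w\nu'T/12,\qquad\sqrt T\le wT/4 .$$

Before replacements, $(Z_{i,s,t})_{i,s}$ is a mean-zero random walk with bounded increments. Its covariance is nonsingular. Indeed, two filler outcomes that differ only in the label of firm $i$ at feature $s$ have increments that differ by the $(i,s)$ coordinate vector.

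By Donsker's theorem, the event

$$Z_{i,s,t}>\sqrt T\quad\text{for all }i,s\text{ and all }t\in[T,2T] \tag{17}$$

has probability bounded away from zero as $T\to\infty$. So (17) holds for infinitely many $T$ with positive probability, and hence with probability one by the Hewitt–Savage zero–one law. Choose $T_1$ so that the following event has probability at least $1-\varepsilon/3$.

**(E2)** Before replacements, (17) holds for some $T\in[T_0,T_1]$.

Finally, choose $\eta\le\min\{\eta_0,\omega/2,\varepsilon/(6T_1)\}$, and choose $\delta$ so that

$$\delta\le\nu,\qquad6|K|\delta\le w\nu'/12,\qquad12|K|\delta\sqrt{T_1}\le\nu/2 .$$

With probability at least $1-\varepsilon$, both (E1) and (E2) hold and $M_{2T_1}=0$. We work on this event, with $T$ as in (E2).

### E. Entry and Persistence

Fix a firm $i$ and a time $t\ge T$. Let $\Lambda_s(u)$ be its cumulative loss at feature $s$, as a function of the coordinate $u$ of its rule there. Let $u_{t+1}$ be the coordinates of $h_{i,t+1}$. Since $g\in V_K$, (4) gives

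$$\sum_{s\in K}\big(\Lambda_s(u_{t+1}(s))-\Lambda_s(a(s))\big)\le\kappa_t . \tag{18}$$

A record at position $\xi$ contributes $I\{\xi\le u\}-\gamma_{i,s}$ to the right derivative $\Lambda_s'(u)$. Wall and ahead records lie above $a(s)$, so

$$\Lambda'_s(u)\le-Z_{i,s,t}+M_t-\#\{\text{link records at }s\text{ with }\xi>u\}\quad\text{for }u<a(s). \tag{19}$$

Behind and wall records lie below $a(s)+3\delta$. So, by (E1),

$$\Lambda'_s(u)\ge-Z_{i,s,t}-M_t-\#\{\text{links}\}+\#\{\text{walls}\}\ge wt/4\quad\text{for }u\ge a(s)+3\delta . \tag{20}$$

Also $\Lambda_s'\ge-t$ everywhere.

*Entry.* Let $t\in[T,2T]$. By (17) and (19), $\Lambda_s'\le-\sqrt T$ below $a(s)$, whatever the firms have done so far. Together with (20), this gives

$$\Lambda_s(u)-\Lambda_s(a(s))\ge\sqrt T\,|u-a(s)|-6\delta t\quad\text{for all }u .$$

By (18),

$$\|u_{t+1}-a\|_1\le\frac{\kappa_{2T}+12|K|\delta T}{\sqrt T}\le\nu .$$

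Both firms' rules are therefore trapped in periods $T+1,\dots,2T+1$.

*Persistence.* Let $t\ge2T$, and suppose that both firms' rules are trapped in periods $T+1,\dots,t$. By (15), every link record at $s$ from these periods satisfies

$$\xi\ge\alpha\big(a(\tau s)-\nu\big)-\delta\ge\beta a(\tau s)\ge b(s).$$

By (E1), the number of these records is at least

$$(w-\omega)t-(w+\omega)T\ge(w-3\omega)t/2 .$$

Hence (19) gives $\Lambda_s'\le-wt/4$ below $b(s)$, and $\Lambda_s'\le2\omega t$ on $[b(s),a(s))$. Combining these bounds with (20), we obtain, for all $u$,

$$\frac{\Lambda_s(u)-\Lambda_s(a(s))}{t}\ge\frac w4\operatorname{dist}\big(u,[b(s),a(s)]\big)-2\omega a(s)-6\delta .$$

By (18), the $\ell_1$ distance from $u_{t+1}$ to $\langle b,a\rangle$ is at most

$$\frac4w\Big(\frac{\kappa_t}t+2\omega\|a\|_1+6|K|\delta\Big)\le\nu' .$$

So both rules are trapped in period $t+1$. By induction, they are trapped in every period after $T$. □

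## APPENDIX C: PROOF OF THEOREM 3

*Part 1.* With $C=1$, condition (5) says exactly that

$$h+[g-h]_r=\min\{\max\{g,h-r\},h+r\}\in V_K .$$

This holds in a lattice model. Conversely, apply it with $h+r$ or $h-r$ in place of $h$, and with $r$ large. We obtain $\max\{g,h\}\in V_K$ and $\min\{g,h\}\in V_K$.

The right side of (7) is a lattice that contains $V_K$. It remains to prove the reverse inclusion when $V_K$ is a lattice, which is the classical Kakutani–Stone argument.

Let $f$ satisfy the constraints in (7), and let $\varepsilon>0$. For each $s,s'\in K$, the free intercept provides $h_{s,s'}\in\mathcal H$ with $h_{s,s'}(s)=f(s)$ and $h_{s,s'}(s')\le f(s')+\varepsilon$. Then $\max_s\min_{s'}h_{s,s'}$ belongs to $V_K$ and lies between $f$ and $f+\varepsilon$ on $K$. Since $V_K$ is closed, $f\in V_K$.

*Part 2.* Suppose that $\chi=\chi(\mathcal H)$ is finite, and let $q$ be the pseudo-dimension. Fix $N$, and let $K$ consist of $2^N$ separated feature values.

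Consider the sign vectors of the rules in $\mathcal H$ that have no zero on $K$. Any two points of $K$ receive different signs in one of these vectors, by a suitable choice of intercept. So there are at least $N$ such vectors. Fix $N$ of them.

Let $\sigma$ be one of these vectors, let $h\in V_K$, and let $r>0$. By scale invariance, some $g\in\mathcal H$ satisfies $\sigma(g-h)\ge r$ on $K$. Then (5) yields $f\in V_K$ with

$$r\le\sigma(f-h)\le\chi r .$$

Thus every $h\in V_K$ has $N$ *children at scale $r$*. In the sup norm, they lie within $\chi r$ of $h$ and are pairwise at least $2r$ apart.

Put $r_k=(4\chi)^{-k}$. Starting from any $h_0\in V_K$, grow a tree whose level $k$ consists of the children at scale $r_k$ of the nodes of level $k-1$. A node of level $l$ is within $\sum_{k>l}\chi r_k\le r_l/3$ of all its descendants. So the $N^k$ nodes of level $k$ lie within $1/3$ of $h_0$ and are pairwise at least $4r_k/3$ apart.

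Approximating these nodes, we obtain $N^k$ members of $\mathcal H$ that, on $K$, lie within $1$ of $h_0$ and are pairwise more than $r_k$ apart. Their subgraphs cut out different subsets of

$$\{(s,h_0(s)+jr_k):\ s\in K,\ j\in\mathbb Z,\ |j|r_k\le1\},$$

a set of at most $3|K|(4\chi)^k$ points.

By the Sauer–Shelah lemma [16], a class of VC dimension $q$ cuts out at most $(m+1)^q$ subsets of $m$ points. Hence

$$N^k\le\big(3|K|(4\chi)^k+1\big)^q .$$

Letting $k\to\infty$ gives $N\le(4\chi)^q$. This is impossible for all $N$, so $\chi=\infty$.

*Part 3.* Let $C_0$ be the stated maximum. It is a sup-norm counterpart of Stewart's bound on weighted projections [17].

Suppose that $|g|\le1$ on an interpolation set, and take $K=S$, $h=0$, and $r=1$ in (5). Then $f=g$ on that set, so $f=g$. Hence $\chi\ge C_0$.

For the reverse inequality, linearity lets us assume $K=S$, $h=0$, and $r=1$. Given $g\in\mathcal H$, consider the polyhedron of all $f\in\mathcal H$ such that

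$$f=g\ \text{ where }|g|\le1,\qquad f\ge1\ \text{ where }g>1,\qquad f\le-1\ \text{ where }g<-1 .$$

It contains $g$ and contains no line. So $g=f+z$, where $f$ is a convex combination of its vertices and $z$ lies in its recession cone. The signs of $z$ show that $f\in\langle[g]_1,g\rangle$.

The constraints active at a vertex have full rank. They therefore include an interpolation set, on which the vertex has absolute value at most one. Every vertex thus has norm at most $C_0$, and so does $f$. Hence $\chi\le C_0$. □
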